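\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{\mathbf{Tr}}
\DeclareMathOperator{\ex}{ex}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}

\begin{document}

\title{The Number of Auxiliary Variables in\\ Multiband $H_{\infty}$ Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semidefinite program of You and Gattami computes the $H_\infty$ norm on one frequency band, and its only variable is the covariance of the state and the input. This paper asks how many further variables are needed for $k$ disjoint bands of positive length. Consider a stable complex system with $m$ inputs such that $[B\ AB\ \cdots\ A^{\lceil k/2\rceil-1}B]$ has full column rank. We prove that every semidefinite relaxation in the covariance that is exact for all output matrices has at least $(k-1)(m^2-1)$ auxiliary real variables, however large its matrix inequalities are. For two bands this bound is attained. For general $k$, we construct exact relaxations with $(k-1)m^2$ auxiliary variables for a dense set of band edges. Twice that number always suffices.
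\end{abstract}

\section*{Notation}
We write $j=\sqrt{-1}$, $W^*$ for the conjugate transpose, and $\HH_m$ for the real vector space of $m\times m$ Hermitian matrices. Positive semidefiniteness is denoted by $X\succeq0$. The standard basis of $\CC^m$ is $e_1,\dots,e_m$. Dimensions, spans and dual spaces are taken over $\R$. A \emph{band} is a closed proper arc of the unit circle with positive length.

\section{Introduction}
We study the $H_\infty$ norm of a Linear Time Invariant (LTI) system over a union of frequency bands. For the whole circle and for one band, the standard tools are the Kalman--Yakubovich--Popov (KYP) lemma \cite{rantzer} and the generalized KYP lemma \cite{ih}. You and Gattami \cite{yg} work on the other side of the duality. They maximize the output power over the covariance $V$ of the state and the input, and they show that a band restriction costs one more Linear Matrix Inequality (LMI) in $V$ and no new variable.

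How far does this extend? The norm over $k$ bands can of course be found by solving $k$ separate programs. A single description of the attainable covariances is needed once further constraints on $V$, such as a power limit on each channel, couple the bands. Using one covariance per band gives such a description, with $(k-1)(2nm+m^2)$ extra real variables for a controllable system with $n$ states and $m$ inputs. Pipeleers, Iwasaki and Hara \cite{pih} give a KYP lemma for several bands, and in covariance form their idea needs only $2(k-1)m^2$ extra variables. For $m=1$ none is needed, by the scalar positivity certificates of \cite{kms}.

For $m\ge2$, Zalar \cite{zalar} and Jindal and Zalar \cite{jz} show that the direct matrix analogue of these scalar certificates fails on two intervals unless the degree is raised. This excludes particular families of LMIs. General lower bounds for semidefinite representations \cite{averkov}, \cite{lifting} concern the size of the matrices. We know of no earlier bound on the number of variables in the multiband problem.

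This paper proves that $(k-1)(m^2-1)$ extra variables are necessary, under a rank condition that holds for generic $(A,B)$ with $n\ge m\lceil k/2\rceil$. The bound holds for every choice of band edges and for LMIs of any size and form, provided that the constraints do not depend on the output matrices.

We also show that the bound is close to the truth. It is attained for two bands. For any $k$, periodic Jacobi matrices give exact programs with $(k-1)m^2$ extra variables for a dense set of band edges. Hence no lower bound valid for all band edges can exceed ours by more than $k-1$.

\section{Multiband $H_\infty$ analysis for discrete time LTI systems}
\subsection{Problem formulation}
As in \cite{yg}, the system is
\[
x_{\tau+1}=Ax_\tau+Bw_\tau,\qquad z_\tau=Cx_\tau+Dw_\tau ,
\]
where all matrices are complex, $A\in\CC^{n\times n}$ is Schur stable, and $B\in\CC^{n\times m}$. Controllability is not assumed. Let $\Theta$ be a union of $k$ pairwise disjoint bands, and put
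\[
\gamma_\Theta=\max_{e^{j\theta}\in\Theta}\ \|C(e^{j\theta}I-A)^{-1}B+D\| .
\]
The sinusoidal input $w_\tau=e^{j\theta\tau}w$ has the steady state covariance
\begin{equation}\label{eq:atom}
V=\begin{bmatrix}x\\w\end{bmatrix}\begin{bmatrix}x\\w\end{bmatrix}^*,\qquad e^{j\theta}x=Ax+Bw .
\end{equation}
Let $\mathcal K$ be the convex cone generated by the matrices \eqref{eq:atom} with $e^{j\theta}\in\Theta$. Let $\omega(V)$ be the trace of the lower right $m\times m$ block of $V$, which is the input power. Then $\gamma_\Theta^2$ is the maximum of $\Tr([C\ D]V[C\ D]^*)$ over the compact convex set $\mathcal K_1=\{V\in\mathcal K:\omega(V)=1\}$.

We consider all semidefinite programs of the form
\begin{equation}\label{eq:sdp}
\sup_{V\in\HH_{n+m},\ y\in\R^r}\ \Tr\big([C\ D]\,V\,[C\ D]^*\big)\qquad\text{s. t.}\quad L(V,y)\succeq0 .
\end{equation}
Here $L$ is an affine map into Hermitian matrices of any finite order, so it can encode finitely many LMIs and linear equations. It may depend on $(A,B,\Theta)$ in any way, but not on $(C,D)$. We call \eqref{eq:sdp} an \emph{exact relaxation with $r$ auxiliary variables} if
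\begin{enumerate}
\item[(R1)] every matrix \eqref{eq:atom} with $e^{j\theta}\in\Theta$ and $\|w\|=1$ is feasible together with some $y$, and
\item[(R2)] the optimal value is $\gamma_\Theta^2$ for all $(C,D)$, with any number of outputs.
\end{enumerate}
Let $r(A,B,\Theta)$ be the least such $r$. In these terms, the bounded frequency analysis of \cite{yg} gives $r(A,B,\Theta)=0$ for $k=1$.

\subsection{Main Result}
\begin{theorem}\label{thm:lower}
Let $\Theta$ be a union of $k$ disjoint bands, and let $A$ be Schur stable. If $[B\ AB\ \cdots\ A^{\lceil k/2\rceil-1}B]$ has full column rank, then
\[
r(A,B,\Theta)\ \ge\ (k-1)(m^2-1).
\]
\end{theorem}

The companion upper bounds need no rank condition. They are proved in Section \ref{sec:upper}.

\begin{theorem}\label{thm:upper}
Let $\Theta$ be a union of $k$ disjoint bands, and let $A$ be Schur stable.
\begin{enumerate}
\item[(i)] There is a dense set of band edges, independent of $(A,B)$, for which $r(A,B,\Theta)\le(k-1)m^2$.
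\item[(ii)] If $k=2$, then $r(A,B,\Theta)\le m^2-1$ for all band edges.
\item[(iii)] For all $k$ and all band edges, $r(A,B,\Theta)\le2(k-1)m^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:two}
If $\Theta$ consists of two disjoint bands, $A$ is Schur stable and $B$ has full column rank, then $r(A,B,\Theta)=m^2-1$.
\end{corollary}

\begin{example}
Take the delay $x_{\tau+1}=w_\tau$ with $n=m=2$ and the two bands $\pi/4\le|\theta|\le3\pi/4$. No finite list of LMIs in $V$ is an exact relaxation, even with two additional scalar variables. Three additional variables are enough.
\end{example}

We begin by restating the problem in terms of cones. A \emph{lift} of a convex cone $\mathcal C$ consists of a finite dimensional real vector space $\mathcal V$, a linear map $L$ from $\mathcal V$ to Hermitian matrices, and a linear map $\pi$ on $\mathcal V$ such that
\[
\pi(S)=\mathcal C,\qquad S=\{s\in\mathcal V:L(s)\succeq0\}.
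\]
The \emph{excess} of the lift is $\dim\ker\pi$, and $\ex(\mathcal C)$ is the least excess of a lift of $\mathcal C$.

Let $E=\bigcup_{i=1}^k[\alpha_i,\beta_i]$ with $\alpha_1<\beta_1<\alpha_2<\dots<\beta_k$, and let $\nu=(\nu_1,\dots,\nu_m)$ be nonnegative integers. Let $\mathcal P$ be the space of polynomials $F(t)$ with coefficients in $\HH_m$ and $\deg F_{ab}\le\nu_a+\nu_b$. Define $\delta_{t,w}\in\mathcal P^*$ and the \emph{moment cone} $\mathcal C_\nu(E)$ by
\[
\langle\delta_{t,w},F\rangle=w^*F(t)w,\qquad
\mathcal C_\nu(E)=\operatorname{cone}\{\delta_{t,w}:t\in E,\ w\in\CC^m\}.
\]
This cone spans $\mathcal P^*$. It is closed, because the generators with $\|w\|=1$ form a compact set in the hyperplane $\langle\cdot,I\rangle=1$. Therefore
\begin{equation}\label{eq:bipolar}
\lambda\in\mathcal C_\nu(E)\iff\langle\lambda,F\rangle\ge0\ \text{ for all }F\in\mathcal P\text{ with }F\succeq0\text{ on }E .
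\end{equation}

Recall that the controllability indices $\nu_1,\dots,\nu_m\ge0$ of $(A,B)$ are determined, up to order, by $\operatorname{Rank}[B\ \cdots\ A^{i-1}B]=\sum_a\min(i,\nu_a)$ for all $i\geq1$. The next two lemmas are proved in the appendix.

\begin{lemma}[Polynomial coordinates]\label{lem:poly}
Let $\mu$ be a M\"obius map of $\R\cup\{\infty\}$ onto the unit circle with $\mu(\infty)\notin\Theta$. Let $E=\mu^{-1}(\Theta)$, and let $\nu$ be the controllability indices of $(A,B)$. Then $r(A,B,\Theta)=\ex(\mathcal C_\nu(E))$.
\end{lemma}

\begin{lemma}[Index reduction]\label{lem:reduce}
If $\nu'$ is obtained from $\nu\neq0$ by decreasing a largest entry by one, then $\ex(\mathcal C_{\nu'}(E))\le\ex(\mathcal C_\nu(E))$.
\end{lemma}

The rank condition of Theorem \ref{thm:lower} says that every index is at least $d=\lceil k/2\rceil$. By these lemmas, it suffices to treat $\nu=(d,\dots,d)$. We may also assume $k,m\ge2$. Fix a lift $(\mathcal V,L,\pi)$ of $\mathcal C_\nu(E)$ for the rest of this subsection.

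The plan is to find a space of $(k-1)m^2$ linear relations among the generators $\delta_{p,w}$ at finitely many frequencies $p$, and to show that at most $k-1$ independent relations survive in the lift.

The $k$ quadratics $(t-\beta_i)(t-\alpha_{i+1})$, $1\le i<k$, and $(t-\alpha_1)(\beta_k-t)$ are nonnegative on $E$, and their zero sets partition the $2k$ band edges. Let $g$ be the product of $d$ of them, and let $f$ be the product of the others. If $k$ is odd, multiply $f$ by $(t-t_0)^2$ for an interior point $t_0$ of $E$. Then $f$ and $g$ have degree $2d$ and are nonnegative on $E$. Their zero sets $Z_f,Z_g\subset E$ are disjoint, and $Z=Z_f\cup Z_g$ has $2d+k$ points. Define
\begin{align*}
\mathcal R&=\Big\{\rho\in\R^Z:\ \sum_{p\in Z}p^i\rho_p=0,\ \ 0\le i\le2d\Big\},\\
\mathcal X&=\Big\{X\in(\HH_m)^Z:\ \sum_{p\in Z}p^iX_p=0,\ \ 0\le i\le2d\Big\}.
\end{align*}
Vandermonde matrices have full rank, so $\dim\mathcal R=k-1$ and $\dim\mathcal X=(k-1)m^2$. Since $\deg f=2d$ and $|Z_f|\le2d$, every real or complex solution $\rho$ of the equations defining $\mathcal R$ satisfies
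\begin{equation}\label{eq:facts}
\sum_{p\in Z_g}f(p)\rho_p=0,\qquad\text{and}\qquad\rho|_{Z_g}=0\ \Longrightarrow\ \rho=0 .
\end{equation}

A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic map is $C^2$ on a dense open set \cite[Ch.~6, 7]{vdd}. Apply this to the sets $S\cap\pi^{-1}(\delta_{p,w})$ with $w_1=1$, and extend by homogeneity. We obtain a nonempty open set $O\subset\CC^m\setminus\{0\}$, invariant under multiplication by nonzero complex numbers, and $C^2$ maps $\sigma_p:O\to\mathcal V$, $p\in Z$, such that
\begin{equation}\label{eq:select}
\sigma_p(w)\in S,\qquad\pi\sigma_p(w)=\delta_{p,w},\qquad\sigma_p(\zeta w)=|\zeta|^2\sigma_p(w)\quad(\zeta\ne0).
\end{equation}

\begin{lemma}[Test functionals]\label{lem:test}
Let $u,v\in\CC^m$ and $p_0\in Z_g$. There is a linear functional $\ell$ on $\mathcal V$ such that the functions $\phi_p=\ell\circ\sigma_p$ on $O$ have the following properties.
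\begin{enumerate}
\item[(i)] For $p\in Z_f$, we have $\phi_p\ge0$, and $\phi_p(w)=0$ whenever $u^*w=0$.
\item[(ii)] For $p\in Z_g\setminus\{p_0\}$, we have $\phi_p(w)=f(p)|v^*w|^2$.
\item[(iii)] $\phi_{p_0}(w)=f(p_0)|(u+v)^*w|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a real polynomial $h$ of degree at most $2d$ with $h(p_0)=f(p_0)$ and $h=0$ on $Z_g\setminus\{p_0\}$. Put
\[
F=f\,vv^*+h\,(uv^*+vu^*+uu^*)\in\mathcal P .
\]
If $u^*w=0$, then $w^*F(t)w=f(t)|v^*w|^2$. If $p\in Z_g$, then $w^*F(p)w$ is the right side of (ii) or (iii). Thus $\langle\delta_{t,w},F\rangle\ge0$ whenever $t\in E$ and $g(t)|u^*w|^2=0$.

Since $g\,uu^*\succeq0$ on $E$, the set $\mathcal G=\{s\in S:\langle\pi s,g\,uu^*\rangle=0\}$ is a face of $S$. For $s\in\mathcal G$, the functional $\pi s$ is a sum of generators $\delta_{t,w}$ with $g(t)|u^*w|^2=0$. Hence $s\mapsto\langle\pi s,F\rangle$ is nonnegative on $\mathcal G$. By Lemma \ref{lem:dual} in the appendix, it agrees on $\mathcal G$ with a linear functional $\ell$ that is nonnegative on all of $S$. Finally, $\sigma_p(w)\in\mathcal G$ if $p\in Z_g$ or $u^*w=0$, which gives (i)--(iii).
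\end{proof}

We will use the following consequence of Cramer's rule twice. If a $C^1$ family of linear maps $T(\epsilon)$ has its maximal rank at $\epsilon=0$, then every vector of $\ker T(0)$ is the value at $0$ of a $C^1$ curve that lies in $\ker T(\epsilon)$ for small $\epsilon$.

\begin{lemma}[Choice of a base point]\label{lem:base}
There is a unit vector $w_0\in O$ such that the map $\rho\mapsto\sum_p\rho_p\sigma_p(w_0)$ is injective on $\mathcal R$.
\end{lemma}
\begin{proof}
Choose $w_0\in O$ to maximize the rank of this map. By \eqref{eq:select} we can take $\|w_0\|=1$. Let $\rho$ be in the kernel, and let $u\perp w_0$ be a unit vector. There is a $C^1$ curve $\rho(\epsilon)\in\mathcal R$ with $\rho(0)=\rho$ and
\[
\sum_{p\in Z}\rho_p(\epsilon)\,\sigma_p(w_0+\epsilon u)=0 .
\]
Apply the functional of Lemma \ref{lem:test} with $v=w_0$ and any $p_0\in Z_g$. For $p\in Z_f$, the function $\phi_p$ attains its minimum $0$ at $w_0$, so $\phi_p(w_0+\epsilon u)$ is of order $\epsilon^2$. Therefore
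\[
0=\sum_{p\in Z_g}f(p)\rho_p(\epsilon)+2\epsilon f(p_0)\rho_{p_0}(\epsilon)+o(\epsilon).
\]
The sum vanishes by \eqref{eq:facts}, and $f(p_0)>0$. Hence $\rho_{p_0}=0$ for every $p_0\in Z_g$, and \eqref{eq:facts} gives $\rho=0$.
\end{proof}

The vector $\sigma_p(w)$ need not be linear in $ww^*$, so we replace $\sigma_p$ by its complex Hessian at $w_0$. Define linear maps $\Lambda_p:\HH_m\to\mathcal V$ by
\[
\Lambda_p(H)=\sum_{a,b}H_{ab}\frac{\partial^2\sigma_p}{\partial w_a\partial\bar w_b}(w_0),
\qquad\text{so that}\qquad
\Lambda_p(\xi\xi^*)=\frac{\partial^2}{\partial\zeta\,\partial\bar\zeta}\,\sigma_p(w_0+\zeta\xi)\Big|_{\zeta=0}.
\]
From \eqref{eq:select},
\begin{equation}\label{eq:levi}
\langle\pi\Lambda_p(H),F\rangle=\Tr(F(p)H),\qquad\Lambda_p(w_0w_0^*)=\sigma_p(w_0).
\end{equation}
The first identity shows that $\Lambda(X)=\sum_p\Lambda_p(X_p)$ defines a linear map
\[
\Lambda:\mathcal X\to\ker\pi .
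\]
Let $\mathcal N$ be its kernel. These are the relations that survive in the lift.

\begin{lemma}[Isotropic vectors]\label{lem:iso}
Let $X\in\mathcal N$ and $u\perp w_0$. If $u^*X_pu=0$ for all $p\in Z$, then $X_pu=0$ for all $p\in Z$.
\end{lemma}
\begin{proof}
Take $\ell$ from Lemma \ref{lem:test}, for this $u$ and arbitrary $v$ and $p_0$. Let $p\in Z_f$. The Hermitian form $\xi\mapsto\ell(\Lambda_p(\xi\xi^*))$ is positive semidefinite, because $w_0$ minimizes $\phi_p$. It vanishes for $\xi\perp u$, because then $\phi_p(w_0+\zeta\xi)=0$ for small $\zeta$. So it is a multiple of $|u^*\xi|^2$. Consequently $\ell(\Lambda_p(X_p))$ is a multiple of $u^*X_pu$, which is zero.

For $p\in Z_g$, the function $\phi_p$ is the Hermitian form given in Lemma \ref{lem:test}. Thus
\[
0=\ell(\Lambda(X))=\sum_{p\in Z_g}f(p)\,v^*X_pv+f(p_0)\big(2\operatorname{Re}v^*X_{p_0}u+u^*X_{p_0}u\big).
\]
The sum vanishes by \eqref{eq:facts}, and $u^*X_{p_0}u=0$. Since $v$ is arbitrary, $X_{p_0}u=0$. This holds for all $p_0\in Z_g$. Applying \eqref{eq:facts} to each coordinate of $(X_pu)_{p\in Z}$ finishes the proof.
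\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $u\perp w_0$, consider the linear map
\[
T_u:\mathcal N\to\mathcal R,\qquad T_u(X)=(u^*X_pu)_{p\in Z}.
\]
Fix $u\perp w_0$ for which its rank is maximal. We claim that $T_u$ is injective.

Let $X\in\ker T_u$ and $\xi\perp w_0$. There is a $C^1$ curve $X(\epsilon)\in\ker T_{u+\epsilon\xi}$ with $X(0)=X$. Lemma \ref{lem:iso} gives $X_p(\epsilon)(u+\epsilon\xi)=0$. Evaluating and differentiating at $\epsilon=0$, we get
\begin{equation}\label{eq:diff}
X_pu=0,\qquad\dot X_pu+X_p\xi=0\qquad(p\in Z),
\end{equation}
where $\dot X\in\mathcal N$. It follows that $u^*\dot X_pu=-(X_pu)^*\xi=0$ for all $p$. A second use of Lemma \ref{lem:iso} gives $\dot X_pu=0$, and then \eqref{eq:diff} gives $X_p\xi=0$.

Since $\xi\perp w_0$ was arbitrary, $X_p=\rho_pw_0w_0^*$ for some $\rho\in\mathcal R$. By \eqref{eq:levi}, $0=\Lambda(X)=\sum_p\rho_p\sigma_p(w_0)$. Lemma \ref{lem:base} shows that $\rho=0$, which proves the claim.

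Therefore $\dim\mathcal N\le\dim\mathcal R=k-1$, and
\[
\dim\ker\pi\ \ge\ \dim\mathcal X-\dim\mathcal N\ \ge\ (k-1)(m^2-1).\qedhere
\]
\end{proof}

\begin{remark}
Two ingredients have well known precedents. Facial properties of spectrahedra have served as obstructions since Ramana and Goldman \cite{rg}, and the extension property in Lemma \ref{lem:dual} is the one called niceness in \cite{pataki}. Local expansions of semialgebraic selections from a lift were used by Scheiderer \cite{scheiderer} to rule out semidefinite representations altogether. Here a representation exists, and the two tools are combined to count its variables.
\end{remark}

\subsection{Connection to the matrix Fej\'er--Riesz theorem}
For $\nu=(d,\dots,d)$, the cone $\mathcal C_\nu(E)$ consists of the moments up to degree $2d$ of positive $m\times m$ matrix measures on $E$. By \cite[Cor.~1.3]{jz}, if $k,m\ge2$, some matrix polynomials that are positive semidefinite on $E$ have no degree preserving certificate in the natural preordering of $E$. Dually, that result concerns the standard localizing matrices. The proof above shows that for $k,m\ge2$ and $2d\ge k$, no LMI at all describes the moment cone, and neither does any LMI with fewer than $(k-1)(m^2-1)$ extra variables.

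The intervals must have positive length. For the union of an interval and a point, degree preserving certificates exist \cite{sz}, \cite[Cor.~1.3]{jz}, so the excess is zero. Some condition on $(A,B)$ is also needed in Theorem \ref{thm:lower}, since $B=0$ gives $r(A,B,\Theta)=0$.

\section{Exact Relaxations with Few Auxiliary Variables}\label{sec:upper}
By Lemma \ref{lem:poly}, Theorem \ref{thm:upper} asks for lifts of $\mathcal C_\nu(E)$, where $\nu$ is now arbitrary. Let $q$ be a real polynomial without zeros in $E$, and put
\[
\mathcal P_q=\{G/q:\ G\text{ is a polynomial with coefficients in }\HH_m,\ \deg G_{ab}\le\nu_a+\nu_b+\deg q\}.
\]
This space contains $\mathcal P$ with codimension $m^2\deg q$. We take $\mathcal V=\mathcal P_q^*$, and let $\pi$ be restriction to $\mathcal P$. Each $\delta_{t,w}$ with $t\in E$ extends to $\mathcal P_q$ by the same formula. By \eqref{eq:bipolar}, a finite list of LMIs in $\lambda\in\mathcal P_q^*$ is a lift of excess $m^2\deg q$ if
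\begin{enumerate}
\item[(L1)] every $\delta_{t,w}$ with $t\in E$ satisfies the LMIs, and
\item[(L2)] the LMIs imply $\langle\lambda,F\rangle\ge0$ for every $F\in\mathcal P$ with $F\succeq0$ on $E$.
\end{enumerate}

\subsection{Band edges from periodic Jacobi matrices}
A Jacobi matrix of period $N$ is a self-adjoint operator on $\ell^2(\mathbb Z)$ of the form
\[
(J\psi)_i=c_{i-1}\psi_{i-1}+d_i\psi_i+c_i\psi_{i+1},\qquad c_{i+N}=c_i>0,\quad d_{i+N}=d_i\in\R .
\]
Its discriminant $\Delta(t)$ is the trace of the transfer matrix of $J\psi=t\psi$ over one period. We use the following standard facts \cite[Ch.~5]{simon}. For (J3), see also \cite{totik}.
\begin{enumerate}
\item[(J1)] $\Delta$ has degree $N$ and leading coefficient $(c_1\cdots c_N)^{-1}$. The spectrum of $J$ is $\{t:|\Delta(t)|\le2\}$. The zeros of $\Delta'$ are real and simple, and $|\Delta|\ge2$ at each of them. Those outside the spectrum lie in its bounded gaps, exactly one in each.
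\item[(J2)] For $0<\varphi<\pi$, the operator $J$ acts as a Hermitian matrix on the space of sequences with $\psi_{i+N}=e^{j\varphi}\psi_i$, normed by $\sum_{i=1}^N|\psi_i|^2$. Its eigenvalues there are simple, and they are the roots of $\Delta(t)=2\cos\varphi$.
\item[(J3)] Any union of $k$ disjoint compact intervals of positive length becomes the spectrum of a periodic Jacobi matrix after an arbitrarily small change of its $2k$ endpoints.
\end{enumerate}

Suppose that $E$ is the spectrum of $J$. Let $q$ be the monic polynomial whose roots are the $k-1$ zeros of $\Delta'$ outside $E$. For $|\Delta(t)|<2$, let $\psi$ be a unit eigenvector from (J2) with eigenvalue $t$, and define
\[
\Gamma_{il}(t)=\operatorname{Re}\psi_i\bar\psi_l\qquad(i,l\in\mathbb Z).
\]

\begin{lemma}[Rational weights]\label{lem:gamma}
Each $q\Gamma_{il}$ is a polynomial of degree at most $k-1+|i-l|$. The matrix $\Gamma(t)$ is positive semidefinite for $t\in E$, and
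\begin{equation}\label{eq:gamma}
\Gamma_{i+N,l+N}=\Gamma_{il},\qquad\sum_{i=1}^N\Gamma_{ii}=1,\qquad\sum_l(J^s)_{il}\Gamma_{il}=t^s\,\Gamma_{ii}\quad(s\ge0).
\end{equation}
\end{lemma}
\begin{proof}
For $|\Delta(t)|<2$, positivity and \eqref{eq:gamma} follow from the definition and from $J^s\psi=t^s\psi$. Fix $\varphi$, and differentiate the simple eigenvalue $t$ with respect to the periodic parameters $d_i$ and $c_i$. First order perturbation theory gives $\Gamma_{ii}$ and $2\Gamma_{i,i+1}$, respectively. Comparing with the equation $\Delta(t)=2\cos\varphi$, we get
\begin{equation}\label{eq:hf}
\Gamma_{ii}=-\frac{\partial\Delta/\partial d_i}{\Delta'},\qquad2\Gamma_{i,i+1}=-\frac{\partial\Delta/\partial c_i}{\Delta'} .
\end{equation}
By (J1), the numerators have degrees at most $N-1$ and $N$. The symmetry of $\Gamma$ and the recurrence
\[
c_l\Gamma_{i,l+1}=(t-d_l)\Gamma_{il}-c_{l-1}\Gamma_{i,l-1}
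\]
now show that $\Delta'\Gamma_{il}$ is a polynomial of degree at most $N-1+|i-l|$. Since $|\Gamma_{il}|\le1$ on a dense subset of $E$, the rational function $\Gamma_{il}$ has no pole in $E$. So its denominator divides $q$, and positivity extends to all of $E$ by continuity.
\end{proof}

Let $Y$ be a finitely supported Hermitian matrix indexed by $\mathbb Z\times\{1,\dots,m\}$, with $m\times m$ blocks $Y_{il}$. Call $Y$ \emph{banded} if $(Y_{il})_{ab}=0$ whenever $|i-l|>\nu_a+\nu_b$. In that case Lemma \ref{lem:gamma} gives
\[
\Phi(Y):=\sum_{i,l}\Gamma_{il}Y_{il}\in\mathcal P_q .
\]
Define the windows $W_s=\{(i,a):|i-s|\le\nu_a\}$ for $s\in\mathbb Z$. If a vector $\xi$ is supported in a window, then $\xi\xi^*$ is banded. We impose
\begin{equation}\label{eq:window}
\langle\lambda,\Phi(\xi\xi^*)\rangle\ge0\qquad\text{for all }s\text{ and all }\xi\text{ supported in }W_s .
\end{equation}
By periodicity, these are $N$ LMIs in $\lambda$, each of order $m+2\sum_a\nu_a\le2n+m$.

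\begin{proposition}\label{prop:periodic}
If $E$ is the spectrum of a periodic Jacobi matrix, then \eqref{eq:window} is a lift of $\mathcal C_\nu(E)$ with excess $(k-1)m^2$.
\end{proposition}
\begin{proof}
Since $\Gamma\succeq0$ on $E$, also $\Phi(\xi\xi^*)\succeq0$ on $E$. This is (L1).

For (L2), let $F=\sum_sF_st^s\in\mathcal P$ be positive semidefinite on $E$. By the spectral theorem, the operator $Y=\sum_sJ^s\otimes F_s$ is positive semidefinite. Let $Y^M$ be its truncation to the blocks with $1\le i,l\le MN$. Then $Y^M\succeq0$, and $Y^M$ is banded because $J$ is tridiagonal. Lemma \ref{lem:band} in the appendix and \eqref{eq:window} give $\langle\lambda,\Phi(Y^M)\rangle\ge0$.

By \eqref{eq:gamma}, $\sum_{l\in\mathbb Z}\Gamma_{il}Y_{il}=\Gamma_{ii}F$. Summing over $1\le i\le MN$ yields
\[
\Phi(Y^M)=MF-R_M,\qquad R_M=\sum_{1\le i\le MN}\ \sum_{l\notin[1,MN]}\Gamma_{il}Y_{il}\in\mathcal P_q .
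\]
Only indices within a fixed distance of the two ends contribute to $R_M$. By periodicity, $R_M$ is therefore the same for all large $M$. Dividing by $M$ and letting $M\to\infty$ gives $\langle\lambda,F\rangle\ge0$.
\end{proof}

Together with (J3), this proves Theorem \ref{thm:upper}(i). The number $N$ of LMIs depends on the band edges, and we do not bound it in terms of $k$.

\subsection{$H_\infty$ analysis with two bands}
Two disjoint bands are determined up to M\"obius maps by the cross ratio of their edges. The ratio $(\beta-\alpha)^2/(4\alpha\beta)$ takes every positive value for $0<\alpha<\beta$, so we can choose $\mu$ in Lemma \ref{lem:poly} such that
\[
E=[-\beta,-\alpha]\cup[\alpha,\beta].
\]
Take $q=t$. For $\CC^m$-valued polynomials $h$ and $\tilde h$, impose
\begin{equation}\label{eq:four}
\begin{aligned}
\big\langle\lambda,(1\pm\alpha/t)\,hh^*\big\rangle&\ge0&&\text{whenever }\deg h_a\le\nu_a\text{ for all }a,\\
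\big\langle\lambda,(1\pm\alpha/t)(\beta^2-t^2)\,\tilde h\tilde h^*\big\rangle&\ge0&&\text{whenever }\deg\tilde h_a\le\nu_a-1\text{ for all }a.
\end{aligned}
\end{equation}
These are four LMIs of order at most $n+m$.

\begin{proposition}\label{prop:two}
The inequalities \eqref{eq:four} are a lift of $\mathcal C_\nu(E)$ with excess $m^2$. Moreover, $\ex(\mathcal C_\nu(E))\le m^2-1$.
\end{proposition}
\begin{proof}
The scalar weights are nonnegative on $E$, which gives (L1). For (L2), take $N=2$, $d_i=(-1)^i\alpha$ and $c_i=c$, where $4c^2=\beta^2-\alpha^2$. The discriminant for period two is
\[
\Delta=\frac{(t-d_1)(t-d_2)-c_1^2-c_2^2}{c_1c_2},
\]
so the spectrum is $E$ and $q=t$. From \eqref{eq:hf}, $\Gamma_{ss}=(t+d_s)/(2t)$ and $\Gamma_{s,s+1}=\Gamma_{s-1,s}$. Put $\eta=\psi_{s+1}-\psi_{s-1}$. Then $\operatorname{Re}\psi_s\bar\eta=0$, and the parallelogram law gives
\[
|\eta|^2=4\Gamma_{s+1,s+1}-\frac{(t-d_s)^2}{c^2}\Gamma_{ss}=\frac{(t-d_s)(\beta^2-t^2)}{2c^2t}.
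\]
The recurrence gives $\psi_{s+i}=P_i(t)\psi_s+Q_i(t)\eta$ for real polynomials with $\deg P_i\le|i|$ and $\deg Q_i\le|i|-1$. Hence, for $\xi$ supported in $W_s$ with blocks $\xi_i\in\CC^m$,
\[
\Phi(\xi\xi^*)=\Gamma_{ss}\,hh^*+|\eta|^2\,\tilde h\tilde h^*,\qquad h=\sum_iP_i\,\xi_{s+i},\quad\tilde h=\sum_iQ_i\,\xi_{s+i}.
\]
So \eqref{eq:four} implies \eqref{eq:window}, and (L2) follows from Proposition \ref{prop:periodic}.

Now use coordinates adapted to $\mathcal P_q=\mathcal P\oplus t^{-1}\HH_m$, with the standard basis of $\HH_m$. The auxiliary variable $y=\langle\lambda,t^{-1}e_1e_1^*\rangle$ enters \eqref{eq:four} with the coefficients $\pm\alpha|h_1(0)|^2$ and $\pm\alpha\beta^2|\tilde h_1(0)|^2$. In the monomial basis, it therefore occurs in at most one entry of each LMI, and that entry is diagonal. Lemma \ref{lem:elim} in the appendix eliminates it.
\end{proof}

This proves Theorem \ref{thm:upper}(ii). With Theorem \ref{thm:lower}, it gives Corollary \ref{cor:two}.

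\subsection{Connection to the Generalized KYP lemma}
For arbitrary band edges, a rational function of degree $k$ folds the $k$ bands onto a single one, where the argument for one band applies. This idea underlies the multiband KYP lemma of \cite{pih}, and a related reduction appears in \cite{jz}. In covariance form it gives Theorem \ref{thm:upper}(iii).

\begin{proposition}\label{prop:general}
For every $E$ and $\nu$, we have $\ex(\mathcal C_\nu(E))\le2(k-1)m^2$.
\end{proposition}

We claim no novelty for the method, and give a proof in the appendix so that the count can be checked. Under the rank condition of Theorem \ref{thm:lower} and for $m\ge2$, no other exact relaxation can reduce this count by a factor larger than $2m^2/(m^2-1)$.

\section{Conclusion}
Under a rank condition on $(A,B)$, an exact covariance program for $k$ bands needs at least $(k-1)(m^2-1)$ auxiliary variables. In particular, for such systems with several inputs, the formulation of \cite{yg} cannot be extended beyond one band by adding LMIs in $V$. The bound is exact for two bands, and it is within $k-1$ of the truth for a dense set of band edges.

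We have not determined the exact number for $k\ge3$ and $m\geq 2$, nor whether $(k-1)m^2$ variables suffice for all band edges. The lower bound concerns complex data, as in \cite{yg}. We have not treated programs that are required to be exact only for real $(C,D)$.

\begin{thebibliography}{99}
\bibitem{rantzer} A. Rantzer, ``On the Kalman--Yakubovich--Popov lemma,'' \emph{Systems Control Lett.}, vol. 28, 1996.
\bibitem{ih} T. Iwasaki and S. Hara, ``Generalized KYP lemma: Unified frequency domain inequalities with design applications,'' \emph{IEEE Trans. Automat. Control}, vol. 50, 2005.
\bibitem{yg} S. You and A. Gattami, ``$H_\infty$ analysis revisited,'' arXiv preprint, Dec. 2014.
\bibitem{pih} G. Pipeleers, T. Iwasaki, and S. Hara, ``Generalizing the KYP lemma to multiple frequency intervals,'' \emph{SIAM J. Control Optim.}, vol. 52, 2014.
\bibitem{kms} S. Kuhlmann, M. Marshall, and N. Schwartz, ``Positivity, sums of squares and the multi-dimensional moment problem II,'' \emph{Adv. Geom.}, vol. 5, 2005.
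\bibitem{zalar} A. Zalar, ``Matrix Fej\'er--Riesz theorem with gaps,'' \emph{J. Pure Appl. Algebra}, vol. 220, 2016.
\bibitem{jz} A. Jindal and A. Zalar, ``Operator Fej\'er--Riesz theorems with gaps and degree bounds,'' arXiv:2611.02967, 2026.
\bibitem{averkov} G. Averkov, ``Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 3, 2019.
\bibitem{lifting} H. Fawzi, J. Gouveia, P. A. Parrilo, J. Saunderson, and R. R. Thomas, ``Lifting for simplicity: Concise descriptions of convex sets,'' \emph{SIAM Rev.}, vol. 64, 2022.
\bibitem{vdd} L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.
\bibitem{rg} M. Ramana and A. J. Goldman, ``Some geometric results in semidefinite programming,'' \emph{J. Global Optim.}, vol. 7, 1995.
\bibitem{pataki} G. Pataki, ``On the connection of facially exposed and nice cones,'' \emph{J. Math. Anal. Appl.}, vol. 400, 2013.
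\bibitem{scheiderer} C. Scheiderer, ``Spectrahedral shadows,'' \emph{SIAM J. Appl. Algebra Geom.}, vol. 2, 2018.
\bibitem{sz} S. Sun and A. Zalar, ``Matrix Fej\'er--Riesz type theorem for a union of an interval and a point,'' arXiv:2507.01357, 2025.
\bibitem{simon} B. Simon, \emph{Szeg\H{o}'s Theorem and Its Descendants}. Princeton Univ. Press, 2011.
\bibitem{totik} V. Totik, ``Polynomial inverse images and polynomial inequalities,'' \emph{Acta Math.}, vol. 187, 2001.
\bibitem{ahmr} J. Agler, J. W. Helton, S. McCullough, and L. Rodman, ``Positive semidefinite matrices with a given sparsity pattern,'' \emph{Linear Algebra Appl.}, vol. 107, 1988.
\bibitem{imf} T. Iwasaki, G. Meinsma, and M. Fu, ``Generalized S-procedure and finite frequency KYP lemma,'' \emph{Math. Probl. Eng.}, vol. 6, 2000.
\bibitem{brunovsky} P. Brunovsk\'y, ``A classification of linear controllable systems,'' \emph{Kybernetika}, vol. 6, 1970.
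\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Results from Linear Algebra}

\begin{lemma}[Extension from a face]\label{lem:dual}
Let $L$ be linear, and let $\mathcal G$ be a face of $S=\{s:L(s)\succeq0\}$, possibly $S$ itself. If a linear functional $\ell_0$ is nonnegative on $\mathcal G$, then there is $Y\succeq0$ with $\ell_0(s)=\Tr(YL(s))$ for all $s\in\spn\mathcal G$.
\end{lemma}
\begin{proof}
Let $s_0$ be in the relative interior of $\mathcal G$, and let the columns of $W$ be an orthonormal basis of the range of $L(s_0)$. This range contains the range of $L(s)$ for all $s\in\spn\mathcal G$. Since $\mathcal G$ is a face,
\[
\mathcal G=S\cap\spn\mathcal G=\{s\in\spn\mathcal G:W^*L(s)W\succeq0\}.
\]
The last LMI is strictly feasible at $s_0$. Duality under Slater's condition gives $Y_0\succeq0$ with $\ell_0(s)=\Tr(Y_0W^*L(s)W)$ on $\spn\mathcal G$. Take $Y=WY_0W^*$. If $L(s_0)=0$, then $\mathcal G$ is a subspace and $Y=0$ works.
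\end{proof}

The next lemma is a case of the chordal decomposition theorem \cite{ahmr}.

\begin{lemma}[Banded decomposition]\label{lem:band}
A banded matrix $Y\succeq0$ is a finite sum of matrices $\xi\xi^*$, where each $\xi$ is supported in a window.
\end{lemma}
\begin{proof}
Among the indices with a nonzero diagonal entry, choose $(i,a)$ to minimize $s=i+\nu_a$. If its column has a nonzero entry in row $(l,b)$, then $l+\nu_b\ge s$ by minimality, and $l-\nu_b\le s$ since $Y$ is banded. So the column is supported in $W_s$. One Cholesky step with this pivot subtracts a term of the required form. It leaves a banded positive semidefinite matrix with fewer nonzero diagonal entries, and we repeat.
\end{proof}

\begin{lemma}[Elimination of one variable]\label{lem:elim}
Consider finitely many LMIs
\[
\begin{bmatrix}a_i+\epsilon_iy&b_i^*\\b_i&M_i\end{bmatrix}\succeq0,
\]
where $a_i,b_i,M_i$ are linear in a variable $s$, and the real constants $\epsilon_i$ take both signs. The set of $s$ for which they have a solution $y\in\R$ is described by finitely many LMIs in $s$.
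\end{lemma}
\begin{proof}
Keep the LMIs with $\epsilon_i=0$, and scale the others so that $\epsilon_i=\pm1$. Such an LMI holds if and only if $M_i\succeq0$, $b_i$ is in the range of $M_i$, and $a_i+\epsilon_iy\ge b_i^*M_i^\dagger b_i$, where $\dagger$ denotes the pseudoinverse. A common $y$ exists if and only if each lower bound on $y$ is at most each upper bound. By Schur complements, all these conditions together say that
\[
\begin{bmatrix}a_i+a_l&b_i^*&b_l^*\\b_i&M_i&0\\b_l&0&M_l\end{bmatrix}\succeq0\qquad\text{whenever }\epsilon_i=1,\ \epsilon_l=-1 .\qedhere
\]
\end{proof}

\begin{lemma}[Iwasaki, Meinsma and Fu, 2000]\label{lem:imf}
Let $T_1,T_2$ be complex matrices of the same size. If $T_1^*T_2$ is Hermitian and $T_1^*T_1\preceq T_2^*T_2$, then $T_1=HT_2$ for a Hermitian $H$ with $\|H\|\le1$.
\end{lemma}
\begin{proof}
The result of \cite{imf}, as quoted in the appendix of \cite{yg}, states that $FF^*\preceq GG^*$ and $FG^*+GF^*=0$ imply $F=GK$ for a skew-Hermitian contraction $K$. Take $F=jT_1^*$, $G=T_2^*$ and $H=-jK$.
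\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}
\begin{proof}
We first show that $r(A,B,\Theta)=\ex(\mathcal K)$. Take a lift of $\mathcal K$ with least excess $r$. After replacing $\mathcal V$ by $\spn S$, we can identify $\mathcal V$ with $\spn\mathcal K\times\R^r$. Adding the constraints $V\in\spn\mathcal K$ and $\omega(V)\le1$ gives an exact relaxation.

Conversely, let $L$ be an exact relaxation with $r$ auxiliary variables. Let $P$ solve $P-A^*PA=I$, and put
\[
\Sigma=[I\ 0]^*P[I\ 0]-[A\ B]^*P[A\ B].
\]
Then $\Tr(\Sigma V)=0$ on $\spn\mathcal K$, and the upper left block of $\Sigma$ is $I$. For small $\epsilon>0$, the matrix $\Pi_0=\diag(0,I_m)+\epsilon\Sigma$ is therefore positive definite, and $\Tr(\Pi_0V)=\omega(V)$ on $\spn\mathcal K$.

For any Hermitian $\Pi$ and large $c$, we can write $\Pi+c\Pi_0=[C\ D]^*[C\ D]$. By (R2), every feasible $V\in\spn\mathcal K$ with $\omega(V)=1$ thus satisfies $\Tr(\Pi V)\le\max_{V'\in\mathcal K_1}\Tr(\Pi V')$ for all $\Pi$. So it lies in $\mathcal K_1$. By (R1) and convexity, every point of $\mathcal K_1$ is feasible. On $\spn\mathcal K\times\R^r$, consider the homogeneous LMIs
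\[
V\succeq0,\qquad L(V,y)+(\omega(V)-1)L(0,0)\succeq0 .
\]
A solution has $\omega(V)>0$ or $V=0$, because $\Pi_0\succ0$. By scaling, the solutions project exactly onto $\mathcal K$. This is a lift with excess $r$.

It remains to show that $\mathcal K$ and $\mathcal C_\nu(E)$ are linearly isomorphic. In \eqref{eq:atom}, $x=(e^{j\theta}I-A)^{-1}Bw$ lies in the reachable subspace, so we may restrict the system to that subspace. By \cite{brunovsky}, changes of basis and a state feedback transform it into $m$ chains of delays with lengths $\nu_1,\dots,\nu_m$. This is an invertible linear change of $(x,w)$. After it, the solutions of $e^{j\theta}x=Ax+Bw$ are the vectors with blocks $\xi_a(1,e^{j\theta},\dots,e^{j\nu_a\theta})$, where $\xi\in\CC^m$.

Substitute $e^{j\theta}=\mu(t)$, and absorb the $\nu_a$th power of the denominator of $\mu$ into $\xi_a$. A constant change of basis in each block gives the vectors with blocks $\xi_a(1,t,\dots,t^{\nu_a})$. The entries of $V$ are now the numbers $t^i\xi_a\bar\xi_b$ for $0\le i\le\nu_a+\nu_b$, with repetitions. These are the coordinates of $\delta_{t,\xi}$.
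\end{proof}

\subsection{Proof of Lemma \ref{lem:reduce}}
\begin{proof}
Assume that $\nu_1$ is the entry being decreased. Primes denote objects belonging to $\nu'$. Take a lift of $\mathcal C_\nu(E)$ with excess $r$ and $\mathcal V=\spn S$. Choose a semialgebraic selection $\sigma(t,w)\in S$ with $\pi\sigma(t,w)=\delta_{t,w}$ on $E\times\CC^m$. It is $C^2$ near some $(t_0,v)$ with $t_0$ interior to $E$ and $v_1\ne0$.

Let $T$ be the identity matrix with its first column replaced by $v$. Since $\nu_1$ is largest, $F\mapsto T^*FT$ is an automorphism of $\mathcal P$. Its adjoint maps $\delta_{t,w}$ to $\delta_{t,Tw}$ and preserves the moment cone. We may thus assume $v=e_1$.

Put $G(t)=\diag(t-t_0,1,\dots,1)$, and define the injective map $\iota:\mathcal P'\to\mathcal P$ by $\iota F=GFG$. Let the columns of $U$ be a basis of the kernel of $L(\sigma(t_0,e_1))$. Set
\[
L'=U^*LU,\qquad S'=\{s:L'(s)\succeq0\}\supset S,\qquad\pi'=\iota^*\pi .
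\]
We claim that $\pi'(S')=\mathcal C_{\nu'}(E)$.

Let $F\in\mathcal P'$ be positive semidefinite on $E$. By Lemma \ref{lem:dual}, $\langle\pi s,\iota F\rangle=\Tr(YL(s))$ on $\mathcal V$ for some $Y\succeq0$. This functional vanishes at $\sigma(t_0,e_1)$, so $Y=UY'U^*$ with $Y'\succeq0$. Hence it is nonnegative on $S'$, and \eqref{eq:bipolar} gives $\pi'(S')\subset\mathcal C_{\nu'}(E)$.

For the reverse inclusion, $\pi'\sigma(t,w)=\delta'_{t,G(t)w}$ supplies all generators with $t\ne t_0$. To obtain $\delta'_{t_0,w}$, change the phase of $w$ so that $w_1$ is real, and put
\[
s(\epsilon)=\sigma\big(t_0+\epsilon w_1,\ (1,\epsilon w_2,\dots,\epsilon w_m)\big).
\]
Then $L'(s(\epsilon))\succeq0$ and $L'(s(0))=0$, so $\ddot s(0)\in S'$. Also $\pi's(\epsilon)=\epsilon^2\delta'_{t_0+\epsilon w_1,w}$, so $\pi'\ddot s(0)=2\delta'_{t_0,w}$. This proves the claim.

Let $\mathcal D$ be the range of the differential of $\sigma$ at $(t_0,e_1)$. The map $L'\circ\sigma$ is positive semidefinite and vanishes at this point, so $L'(\mathcal D)=0$. The range of $\iota$ consists of the $F$ for which $F(t_0)e_1=0$ and the derivative of $F_{11}$ vanishes at $t_0$. These are exactly the $F$ for which $(t_0,e_1)$ is a critical point of $w^*F(t)w$. Hence $\pi(\mathcal D)=\ker\iota^*$. Thus $L'$ and $\pi'$ descend to $\mathcal V/\mathcal D$, where they give a lift with excess $r+\dim\ker\iota^*-\dim\mathcal D\le r$.
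\end{proof}

\subsection{Proof of Proposition \ref{prop:general}}
\begin{proof}
Let $P=\prod_i(t-\alpha_i)$ and $Q=\prod_i(t-\beta_i)$, so that $PQ\le0$ on $E$. Since the roots interlace, $P/Q=1+\sum_i\kappa_i/(t-\beta_i)$ with $\kappa_i>0$. The polynomials $p_i=\sqrt{\kappa_i}\,Q/(t-\beta_i)$ satisfy
\begin{equation}\label{eq:bezout}
(t-s)\sum_{i=1}^kp_i(s)p_i(t)=P(s)Q(t)-P(t)Q(s).
\end{equation}
Let $q=\sum_ip_i^2$, which has degree $2k-2$ and is positive on $\R$. Write $\mathcal H_i$ for the space of $\CC^m$-valued polynomials $h$ with $\deg h_a\le\nu_a+i$. Impose on $\lambda\in\mathcal P_q^*$ the two LMIs
\[
\langle\lambda,hh^*/q\rangle\ge0\quad(h\in\mathcal H_{k-1}),\qquad
\langle\lambda,-PQ\,hh^*/q\rangle\ge0\quad(h\in\mathcal H_{-1}).
\]
Condition (L1) is clear. Let $\lambda$ satisfy these LMIs. By the first one, $\langle\lambda,hh^*/q\rangle=\|Th\|^2$ for a complex linear map $T$ on $\mathcal H_{k-1}$. For $h\in\mathcal H_{-1}$, define $T_1h=T((P+Q)h)$ and $T_2h=T((P-Q)h)$. Since $P$ and $Q$ are real, $\|T_1h+jT_2h\|=\|T_1h-jT_2h\|$, so $T_1^*T_2$ is Hermitian. The second LMI says that $T_1^*T_1\preceq T_2^*T_2$.

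By Lemma \ref{lem:imf}, $T_1=HT_2$ for a Hermitian contraction $H$. Let $u_l$ be an orthonormal basis of eigenvectors of $H$, with eigenvalues $\eta_l\in[-1,1]$. The functional $u_l^*T$ vanishes on $R_l\mathcal H_{-1}$, where
\[
R_l=(1-\eta_l)P+(1+\eta_l)Q .
\]
This polynomial has degree $k$ and satisfies $R_l(\alpha_i)R_l(\beta_i)\le0$, so it has exactly one root in each interval of $E$. The space $R_l\mathcal H_{-1}$ consists of the elements of $\mathcal H_{k-1}$ that vanish at these roots. Hence there are vectors $w_{l,s}\in\CC^m$ with
\[
u_l^*Th=\sum_{s:\,R_l(s)=0}w_{l,s}^*h(s)\qquad(h\in\mathcal H_{k-1}).
\]
By \eqref{eq:bezout}, $\sum_ip_i(s)p_i(s')=0$ for distinct roots $s,s'$ of $R_l$. Therefore, for $h\in\mathcal H_0$,
\[
\langle\lambda,hh^*\rangle=\sum_i\|T(p_ih)\|^2=\sum_l\ \sum_{s:\,R_l(s)=0}q(s)\,|w_{l,s}^*h(s)|^2 .
\]
The products $hh^*$ with $h\in\mathcal H_0$ span $\mathcal P$. So $\pi\lambda=\sum_{l,s}q(s)\delta_{s,w_{l,s}}\in\mathcal C_\nu(E)$, which gives (L2). The excess is $m^2\deg q=2(k-1)m^2$.
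\end{proof}

\end{document}
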